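# Impossibility Theorems for Local Newton-Type Methods under the Piecewise Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The piecewise Levenberg–Marquardt method converges superlinearly to degenerate and nonisolated solutions of complementarity systems. It switches discontinuously between branches, solves inequality-constrained subproblems, and needs an error bound on every branch. We prove that there is an obstruction to removing each of these features. Among concave, positively homogeneous, sectorwise smooth complementarity functions, only the weighted minimum guarantees local convergence under the piecewise Mangasarian–Fromovitz condition. With the Fischer–Burmeister function and a regularization exponent in $[1,2]$, the method can fail from all but an arbitrarily small fraction of the points in every small neighborhood of a solution. On one system in three variables, no continuous iteration is locally convergent at all solutions. In an algebraic model of computation, a uniformly superlinear short step made of a bounded number of subproblems requires $\Omega(m)$ inequality constraints in these subproblems, for a certain system of $m$ inequalities. Finally, under the plain error bound, halving the residual by a short step is NP-hard, even exponentially close to a solution.

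**Keywords:** complementarity system, nonisolated solution, piecewise error bound, Levenberg–Marquardt method, Fischer–Burmeister function, lower bound

## 1. INTRODUCTION

This paper is about local methods for the complementarity system

$$a(x)=0,\quad b(x)\ge0,\quad c(x)\ge0,\quad d(x)\ge0,\quad \langle c(x),d(x)\rangle=0, \tag{1.1}$$

where $a:\mathbb R^n\to\mathbb R^l$, $b:\mathbb R^n\to\mathbb R^m$ and $c,d:\mathbb R^n\to\mathbb R^r$ have locally Lipschitz derivatives. The solution set is denoted by $X$. Its points may be nonisolated and may violate strict complementarity.

By a *complementarity function* we mean a locally Lipschitz function $\psi:\mathbb R^2_+\to\mathbb R_+$ that vanishes exactly on the boundary of the quadrant. Examples are $\min\{y,z\}$, the product $yz$, and the Fischer–Burmeister (FB) function $y+z-\sqrt{y^2+z^2}$ from [10]. Applied componentwise, any such function turns (1.1) into the constrained equation

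$$\Phi(u)=0,\quad u\in P, \tag{1.2}$$

where $u=(x,y,z,\mu)$ and

$$\Phi(u)=(a(x),\,\psi(y,z),\,c(x)-y,\,d(x)-z,\,b(x)-\mu),\quad P=\mathbb R^n\times\mathbb R^r_+\times\mathbb R^r_+\times\mathbb R^m_+. \tag{1.3}$$

We write $U$ for the solution set of (1.2), and $\bar u$ for the point of $U$ corresponding to $\bar x\in X$.

At $u\in P\setminus U$, the constrained Levenberg–Marquardt (LM) method [18] moves to $u+v$, where $v$ is the solution of

$$\text{minimize}\quad \frac12\|\Phi(u)+G(u)v\|^2+\frac12\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.4}$$

Here $\sigma(u)=\|\Phi(u)\|^\theta$ with $\theta\in(0,2]$, and $G(u)$ is the Jacobian of $\Phi$, or a substitute for it where $\psi$ is not differentiable. At points of $U$ the method does not move.

For $\psi=\min$, with $G(u)$ the Jacobian of an active smooth selection, this is the piecewise LM method. Izmailov, Uskov and Yan [16], building on [8, 11], proved its local superlinear convergence under the piecewise error bound, that is, an error bound for every branch of $X$ through $\bar x$. The LP-Newton method [9] converges quadratically under the same condition [11].

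For smooth unconstrained equations the theory is simpler. A continuous iteration, one linear system per step, and a single error bound suffice [23]. This suggests three questions about (1.1), which we answer as follows.

*Can the discontinuous switching be avoided?* This would be useful, since the FB function, for instance, gives a smooth squared residual. Results for reformulations other than "min" are available under additional hypotheses [13, 23]. We show that every complementarity function differentiable in the open quadrant loses local convergence on some system satisfying the piecewise Mangasarian–Fromovitz constraint qualification (MFCQ). We also determine all homogeneous, monotone, sectorwise smooth functions that retain it; the only concave ones are $\min\{\alpha y,\beta z\}$. For the FB function and $\theta\in[1,2]$, failure can occur from nearly all starting points. The obstruction is topological, and it applies to every continuous iteration.

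*Can the quadratic program be replaced by linear systems?* Projected LM methods do this, but the analyses in [18] and [3] need a stronger error bound or give a linear rate, respectively. We prove an unconditional lower bound for steps that satisfy superlinear estimates uniformly near a solution. In an algebraic model with a bounded number of subproblems and tuning parameters per iteration, the number of inequality constraints in (1.4) is optimal up to a constant factor.

*Can the piecewise error bound be weakened to the plain one?* We show that it is equivalent to the uniform estimates for the piecewise LM step. Under the plain error bound, halving the residual by a short step is NP-hard.

All norms are Euclidean, $B(u,\delta)$ is a closed ball, and $e=(1,1)$. Minima, maxima and inequalities between vectors are componentwise. We write $f=\Omega(g)$ for $g=O(f)$.

Section 2 recalls the known convergence theorem and introduces a model system. Sections 3 and 4 treat the first question, for complementarity functions and for general methods. Sections 5 and 6 treat the second and third questions.

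## 2. LOCAL CONVERGENCE FRAMEWORK AND A MODEL SYSTEM

For $J\subset\{1,\dots,r\}$ with complement $J'$, define the natural residual and the branch residual by

$$\varphi=\|(a,\,\min\{0,b\},\,\min\{c,d\})\|,$$

$$\varphi_J=\|(a,\,\min\{0,b\},\,c_J,\,\min\{0,d_J\},\,d_{J'},\,\min\{0,c_{J'}\})\|.$$

The branch $X_J$ is the zero set of $\varphi_J$. The *piecewise error bound* at $\bar x\in X$ means that

$$\operatorname{dist}(x,X_J)=O(\varphi_J(x))\quad\text{for every } J \text{ with } \bar x\in X_J \tag{2.5}$$

as $x\to\bar x$. The *plain error bound* is

$$\operatorname{dist}(x,X)=O(\varphi(x)). \tag{2.6}$$

The *piecewise MFCQ* means that the equations and inequalities defining each branch through $\bar x$ satisfy MFCQ at $\bar x$. It implies (2.5) by [20].

A method is *locally convergent at* $\bar u\in U$ if, for every $\delta>0$, all sequences it can generate from points of $P$ close enough to $\bar u$ stay in $B(\bar u,\delta)$ and converge to points of $U$. The following is [16, Theorem 3.1], together with estimates (3.21) and (3.28) from its proof.

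**Theorem 2.1:**
*Let $P$ be closed and convex, let $\Phi$ be a continuous selection of finitely many mappings $\Phi^j$ with locally Lipschitz derivatives, and let $\bar u\in U$. For each $j$ with $\Phi^j(\bar u)=0$, suppose that the set $U_j$ of zeros of $\Phi^j$ in $P$ lies in $U$, and that $\operatorname{dist}(u,U_j)=O(\|\Phi^j(u)\|)$ as $u\in P$ tends to $\bar u$. Let $G(u)=(\Phi^j)'(u)$ for any $j$ with $\Phi^j(u)=\Phi(u)$.*

*Then the solution of* (1.4) *satisfies*

$$v=O(\|\Phi(u)\|),\qquad \Phi(u+v)=O(\|\Phi(u)\|^{\min\{\theta+1,\,2\}}) \tag{2.7}$$

*as $u\in P\setminus U$ tends to $\bar u$, and the method is locally convergent at $\bar u$ with Q-order $\min\{\theta+1,2\}$.*

For (1.3) with $\psi=\min$, the hypotheses follow from (2.5); see [16, Section 5].

In Sections 3 and 4 we use the system

$$M(\xi-h(t)e)\ge0,\quad \xi_1\ge0,\quad \xi_2\ge0,\quad \xi_1\xi_2=0 \tag{2.8}$$

in the variables $x=(\xi,t)\in\mathbb R^2\times\mathbb R$. Here $M$ is an $m\times2$ matrix with positive entries, and $h\ge0$ satisfies $h(0)=0$, so that $\bar x=0$ is a solution.

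*Every solution of* (2.8) *satisfies the piecewise MFCQ.* Indeed, on the branch $\xi_1=0$ the only equation has a nonzero gradient. The direction $(0,1,0)$ preserves this equation and strictly increases the left-hand sides of all inequalities of the branch. The other branch is treated in the same way. Hence the piecewise LM method converges locally and superlinearly at every solution of (2.8).

With $w=(y,z)$, the mapping (1.3) for this system is

$$\Phi(u)=(\psi(w),\ \xi-w,\ M(\xi-h(t)e)-\mu).$$

## 3. NECESSITY OF SWITCHING: COMPLEMENTARITY FUNCTIONS

We say that $\psi$ *stalls* if there is a system (2.8) with $h\in C^\infty$, and a sequence of points of $P\setminus U$ tending to $\bar u=0$, at each of which the solution of (1.4) is $v=0$. The method is then not locally convergent at $\bar u$, although the piecewise MFCQ holds.

We call $\psi$ *sectorwise smooth* if finitely many rays divide the quadrant into sectors on each of which $\psi$ is continuously differentiable away from the origin. Positive homogeneity is always of degree 1.

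**Theorem 3.1:**
*Let $\psi$ be a complementarity function.*

*(a) If $\psi$ is differentiable in the open quadrant, then it stalls.*

*(b) Let $\psi$ be positively homogeneous, nondecreasing in each argument, and sectorwise smooth. If on each sector it is a positive multiple of $y$ or of $z$, then the method with $G$ formed from active pieces has all the properties in Theorem 2.1 whenever* (2.5) *holds. Otherwise $\psi$ stalls.*

*(c) A concave, positively homogeneous, sectorwise smooth $\psi$ either stalls or equals $\min\{\alpha y,\beta z\}$ for some $\alpha,\beta>0$.*

*Proof*
We first show that $\psi$ stalls if there are a vector $g>0$ and points $w^k\to0$ of the open quadrant at which $\psi$ is differentiable and

$$\nabla\psi(w^k)=\gamma_kg,\qquad \gamma_k\ge0. \tag{3.9}$$

Take $M=g^\top$ and put

$$\rho_k=\gamma_k\psi(w^k),\qquad \xi^k=w^k+\rho_kg,\qquad \eta_k=\frac{\langle g,\xi^k\rangle+\rho_k}{\langle g,e\rangle}>0.$$

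These quantities tend to zero, since $\psi$ is Lipschitz near the origin. Passing to a subsequence, assume that $\eta_k\le2^{-k^2}$.

Let $\chi\ge0$ be a $C^\infty$ function supported in $(3/4,3/2)$ and equal to 1 near 1. Set $h(t)=\sum_k\eta_k\chi(2^kt)$. The summands have disjoint supports, and $\eta_k2^{kj}\to0$ for every $j$, so $h\in C^\infty$. At $t_k=2^{-k}$ we have $h(t_k)=\eta_k$ and $h'(t_k)=0$.

The points $u^k=(\xi^k,t_k,w^k,0)$ tend to 0, and

$$\Phi(u^k)=(\psi(w^k),\ \rho_kg,\ -\rho_k)\ne0.$$

At $u^k$, the derivatives of $\frac12\|\Phi\|^2$ with respect to $\xi$, $t$ and $w$ vanish. The derivative with respect to $\mu$ is $\rho_k\ge0$, and $\mu=0$. These are the optimality conditions for $v=0$ in the strongly convex problem (1.4). Thus $\psi$ stalls.

For (a), let $w^k$ maximize $\psi$ on the triangle $\{w\ge0\mid y+z\le1/k\}$. This point lies in the open quadrant, and the optimality conditions give (3.9) with $g=e$.

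For (b), suppose that $\nabla\psi(w)>0$ at an interior point $w$ of some sector. Then (3.9) holds with $w^k=w/k$ and $g=\nabla\psi(w)$.

If there is no such point, monotonicity shows that one partial derivative vanishes at each interior point of each sector. They cannot both vanish, because $\langle\nabla\psi(w),w\rangle=\psi(w)>0$. By connectedness, the same derivative vanishes throughout the interior of a sector. Homogeneity then makes $\psi$ a positive multiple of $y$ or of $z$ on that sector.

Conversely, let $\psi$ have this form, and extend it continuously to $\mathbb R^2$ by $\min\{y,z\}$. The selections of $\Phi$ differ from those for $\psi=\min$ only by positive factors in some components. This changes neither their zero sets nor the validity of their error bounds, so Theorem 2.1 applies.

For (c), a nonnegative concave function on the quadrant is nondecreasing in each argument, so (b) applies. A concave piecewise linear function is the minimum of its pieces. Both kinds of pieces occur, since $\psi$ vanishes on both axes. □

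Theorem 3.1 exhibits only a sequence of bad starting points. For the FB function, nearly all starting points can be bad. This happens for every $\theta$ for which Theorem 2.1 gives a quadratic rate.

**Theorem 3.2:**
*Let $\psi$ be the FB function, or any positively homogeneous complementarity function that is continuously differentiable in the open quadrant with both partial derivatives in $(0,1]$. Let $\theta\in[1,2]$ and $\varepsilon>0$.*

*For each assertion below there is a system* (2.8) *such that, for every small $\delta>0$, the assertion holds for starting points filling at least the fraction $1-\varepsilon$ of the volume of $P\cap B(0,\delta)$.*

*(a) The derivative $h'$ is Lipschitz, and the LM iterates satisfy $\inf_k\|\Phi(u^k)\|>0$.*

*(b) The function $h$ is a multiple of $t^2$, and the LM iterates converge to $0$ with $\liminf_k\|u^{k+1}\|/\|u^k\|\ge1/2$.*

*Proof*
Fix $\nu\in(0,1/10]$, to be chosen at the end. Let $\mathcal C=\{w>0\mid \nu\le y/z\le1/\nu\}$. By homogeneity, $\mathcal G=\nabla\psi(\mathcal C)$ is a compact subset of $(0,1]^2$.

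*Step 1: the matrix $M$.* For $g\in\mathcal G$, a nonsingular $2\times2$ matrix $M$, and $\zeta=(\xi,w)$, put

$$A\zeta=(\langle g,w\rangle,\ \xi-w,\ M\xi),\qquad f=(0,\,0,\,Me).$$

The operator $A$ is injective. Let $\zeta(g)=(\xi(g),w(g))$ minimize $\|A\zeta-f\|$. Put $\rho(g)=A\zeta(g)-f$ and $q=\|\rho(g)\|^2=-\langle f,\rho(g)\rangle$.

For $M=I$, direct computation gives

$$\xi(g)=e-\gamma g,\qquad w(g)=e-2\gamma g,\qquad \gamma=\frac{\langle g,e\rangle}{1+2\|g\|^2}.$$

The last block $\rho_3(g)$ of $\rho(g)$ is then $-\gamma g<0$. The components of $(1+2\|g\|^2)w(g)$ are $1+2g_2^2-2g_1g_2$ and $1+2g_1^2-2g_1g_2$, and both lie in $[1/2,3]$. By compactness, we can fix $M$ with positive entries, so close to $I$ that

$$w(g)\in\operatorname{int}\mathcal C,\qquad \rho_3(g)<0\qquad\forall\,g\in\mathcal G. \tag{3.10}$$

In particular, $q$ is bounded away from zero on $\mathcal G$.

*Step 2: one iteration.* Let $u\in P$ have $w\in\mathcal C$ and $h=h(t)>0$. Write $s=(\xi,w,\mu)$, $\lambda=h'(t)$, $g=\nabla\psi(w)$, $\sigma=\sigma(u)>0$, and

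$$\omega=\sigma+\lambda^2+(\sigma+\lambda^2)\frac{\|s\|}{h}.$$

All constants in this step depend only on $\psi$, $\nu$ and $M$.

Mark the components of the next iterate by $+$, and put $\eta=h+\lambda(t^+-t)$. Since $\psi(w)=\langle g,w\rangle$, twice the objective of (1.4) equals

$$\|A\zeta^+-\eta f-(0,0,\mu^+)\|^2+\sigma\left(\|\zeta^+-\zeta\|^2+\|\mu^+-\mu\|^2+(t^+-t)^2\right).$$

We minimize this function with $\mu^+=0$ and without the constraint $w^+\ge0$, and then check that the result solves (1.4). The normal equations are

$$(A^\top A+\sigma I)(\zeta^+-\eta\zeta(g))=\sigma(\zeta-\eta\zeta(g)),\qquad \sigma(t^+-t)=\lambda\langle f,A\zeta^+-\eta f\rangle. \tag{3.11}$$

The first gives $\zeta^+=\eta\zeta(g)+O(\sigma(\|s\|+|\eta|))$. Substituting this in the second, we obtain

$$\left(1+\frac{q\lambda^2}{\sigma}\right)\eta=h+O(\lambda^2(\|s\|+|\eta|)).$$

For small $\omega$ it follows successively that

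$$\eta=(1+O(\omega))\frac{\sigma h}{\sigma+q\lambda^2},\qquad \sigma\|s\|=O(\omega)\eta,\qquad \zeta^+=\eta\,(\zeta(g)+O(\omega)).$$

By (3.10), $w^+\in\mathcal C$. The gradient of the objective of (1.4) with respect to $\mu^+$ is

$$-(A\zeta^+-\eta f)_3-\sigma\mu=\eta\,(-\rho_3(g)+O(\omega))>0.$$

So the point found does solve (1.4). We have shown that there are $\omega_0,C_1>0$ such that $\omega\le\omega_0$ implies

$$w^+\in\mathcal C,\quad \|s^+\|\le C_1\eta,\quad \psi(w^+)\ge\frac{\eta}{C_1},\quad \frac{\sigma h}{2(\sigma+q\lambda^2)}\le\eta\le\frac{2\sigma h}{\sigma+q\lambda^2}. \tag{3.12}$$

*Step 3: the function $h$.* We take $h=Hh_0$ with a large constant $H$. For (b), let $h_0(t)=t^2$. For (a), let $h_0$ be even, smooth away from 0 and nondecreasing on $\mathbb R_+$, with

$$h_0(2t)=4h_0(t),\qquad h_0=1\ \text{ on }\ [1,2-\nu].$$

In both cases $t^2/4\le h_0(t)\le4t^2$, the derivative $h_0'$ is Lipschitz, and $h_0'(0)=0$. Hence $\lambda^2=O(h)$ for fixed $H$.

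There is a constant $C_2$, independent of $H$, such that $\|\Phi(u)\|\le C_2(\|s\|+h)$. Since $\theta\ge1$, the same bound holds for $\sigma$ near $u=0$. Therefore

$$\omega\le C_2\frac{\|s\|^2}{h}+o(1)\quad\text{as } u\to0,\ t\ne0.$$

Fix $H$ so large that $4C_2/(H\nu^2)\le\omega_0/2$, and $C_2(8C_1+1)\le qH$ for all $g\in\mathcal G$. Then $\omega\le\omega_0$ at every $u$ near 0 with $t\ne0$ that satisfies

$$|t|\ge\nu\|u\|\qquad\text{or}\qquad \|s\|\le8C_1h(t). \tag{3.13}$$

*Step 4: the iterates.* Let $\delta$ be small, and start at a point of $P\cap B(0,\delta)$ with $w\in\mathcal C$ and $|t|\ge\nu\|u\|$.

In case (a), require also that $h'(t)=0$. Then $t^+=t$ by (3.11), and $h/2\le\eta\le2h$ by (3.12). The new point has $w^+\in\mathcal C$ and satisfies the second condition in (3.13). By induction, $t$ never changes, and $\psi(w^k)\ge h(t)/(2C_1)$ for all $k\ge1$.

In case (b), the definition of $\eta$ gives

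$$\frac{t^+}{t}=\frac12+\frac{\eta}{2h}\in\left(\frac12,\frac32\right].$$

Hence $\|s^+\|\le2C_1h(t)\le8C_1h(t^+)$, which is the second condition in (3.13). Under that condition we have $\sigma\le C_2(8C_1+1)h$. Since $\lambda^2=4Hh$, it follows that

$$\frac\eta h\le\frac{2\sigma}{q\lambda^2}\le\frac12.$$

By induction, $1/2<t_{k+1}/t_k\le3/4$ and $\|s^k\|=O(t_k^2)$ for all $k\ge1$. This gives the asserted rate.

Finally, the conditions $w\in\mathcal C$ and $|t|\ge\nu\|u\|$ define a cone whose share of the volume of $P\cap B(0,\delta)$ tends to 1 as $\nu\to0$. In case (a), the values $t\in[-\delta,\delta]$ with $h'(t)\ne0$ have measure at most $4\nu\delta$. They exclude a further share $O(\nu)$, uniformly in $\delta$. It remains to choose $\nu$ small enough. □

Attraction of Newton-type methods to particular solutions at which the error bound fails was studied in [12]. The slow convergence in Theorem 3.2(b) has a different cause. The FB function lies between $(2-\sqrt2)\min\{y,z\}$ and $\min\{y,z\}$ on the quadrant, so the FB reformulation of (2.8) does satisfy the constrained error bound. However, its linearization at an interior point vanishes on the quadrant only at $y=z=0$. It thus asks both members of the pair to be zero, and in case (b) the only solution with this property is $\bar x$.

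## 4. NECESSITY OF SWITCHING: GENERAL METHODS

We now drop both the form (1.3) and the subproblem (1.4). A *reformulation* consists of a closed convex set $P$ of points $u=(x,x')$, a closed subset $U$ whose points have $x\in X$, and a continuous mapping $\iota:\mathbb R^n\to P$ that preserves $x$ and sends $X$ into $U$. The auxiliary variables $x'$ may be absent, or may include slacks and smoothing parameters. For (1.3), take $\iota(x)=(x,\max\{0,(c(x),d(x),b(x))\})$.

Consider iterations $u^{k+1}\in\Psi(u^k)$, where $\Psi(u)=\{u\}$ on $U$, and

$$\Psi(u)=\{S(u,\gamma)\mid\gamma\in\Gamma(u)\},\qquad u\in P\setminus U. \tag{4.14}$$

Here $\Gamma$ is upper semicontinuous on $P\setminus U$, with nonempty convex compact values in a Euclidean space $E$, and $S:(P\setminus U)\times E\to P$ is continuous. Both may depend on the system in any way.

This class contains every single-valued iteration that is continuous outside $U$. It contains the LP-Newton method for any continuously differentiable $\Phi$, with $\Gamma(u)$ the set of next iterates allowed by its subproblem. It also contains the LM method for any locally Lipschitz $\Phi$, if $G(u)$ may be any element of Clarke's generalized Jacobian.

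**Theorem 4.1:**
*Consider the $C^\infty$ system* (2.8) *with $M=(1,1)$ and $h(t)=\exp(-1/t^2)\sin^2(\pi/t)$, $h(0)=0$. For every reformulation and every method of the form* (4.14)*, each neighborhood of $\bar u=\iota(0)$ contains a point of $U$ at which the method is not locally convergent.*

*Proof*
Suppose that the method is locally convergent at every point of $U\cap V$, where $V=P\cap B(\bar u,R)$ and $R>0$. Local convergence makes $\Psi$ upper semicontinuous at these points. Together with (4.14), this shows that the graph of $\Psi$ over $V$ is compact.

Put $\Pi(u)=(\xi_1-\xi_2,t)$. The set $\Pi(U)$ lies in $\{(s,t)\mid |s|\ge2h(t)\}$. On the rectangle

$$Q=[-1/j,\,1/j]\times[1/(j+1),\,1/j],$$

define $\Lambda(s,t)=\iota(\max\{0,s\},\max\{0,-s\},t)$. Then $\Pi\circ\Lambda$ is the identity. Moreover, $\Lambda$ sends the boundary of $Q$ into $U$, since $h$ vanishes at $1/j$ and $1/(j+1)$, and $2h\le1/j$ between these points.

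Fix $t_*\in(1/(j+1),1/j)$. Since $h(t_*)>0$, the closed set $Z=\{u\mid\Pi(u)=(0,t_*)\}$ is disjoint from $U$. Choose $j$ so large that all sequences generated from $\Lambda(Q)$ stay in $B(\bar u,R/2)$ and converge to points of $U$.

We claim that there is an index $k$ such that

$$u^k\notin Z\quad\text{for every sequence generated from }\Lambda(Q). \tag{4.15}$$

Each point of $U\cap V$ has an open neighborhood in $P$ from which no generated sequence meets $Z$. Let $\mathcal O$ be the union of these neighborhoods. The sequences generated from $\Lambda(Q)$ form a compact set in the product topology, and each of them enters $\mathcal O$. Hence all of them have entered $\mathcal O$ by some common index $k$, which proves (4.15).

Next we approximate $\Psi$ by continuous mappings. We use Cellina's theorem [1, Section 1.12]: an upper semicontinuous mapping with nonempty convex values in $E$, defined on a metric space, admits continuous single-valued mappings whose graphs lie within any prescribed distance of its graph.

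For $\nu>0$, apply this to $\Gamma$ on the compact set $\{u\in V\mid\operatorname{dist}(u,U)\ge\nu\}$, and compose with $S$. By uniform continuity of $S$ on compact sets, we obtain a continuous mapping $S_\nu$ whose graph lies within $\nu$ of the graph of $\Psi$ over $V$. Set

$$\Psi_\nu(u)=u+\min\left\{1,\ \frac{\operatorname{dist}(u,U)}{\nu}-1\right\}(S_\nu(u)-u)$$

where $S_\nu$ is defined, and $\Psi_\nu(u)=u$ elsewhere in $V$. The mappings $\Psi_\nu:V\to P$ are continuous, fix $U\cap V$, and are uniformly bounded for $\nu\le1$.

If $\nu\to0$, $u_\nu\to u$ and $\Psi_\nu(u_\nu)\to u'$, then $u'\in\Psi(u)$. For $u\notin U$ this follows from closedness of the graph. For $u\in U$ it follows because $S_\nu(u_\nu)$, when defined, tends to $u$.

By induction on the number of steps, for small $\nu$ the first $k$ iterates of $\Psi_\nu$ from $\Lambda(Q)$ stay in $V$. Their limits as $\nu\to0$ are initial segments of sequences generated by $\Psi$.

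The continuous mapping $\Pi\circ\Psi_\nu^k\circ\Lambda:Q\to\mathbb R^2$ fixes the boundary of $Q$. By the no-retraction theorem, it takes the value $(0,t_*)$. Letting $\nu\to0$ along a subsequence gives a sequence generated from $\Lambda(Q)$ with $u^k\in Z$. This contradicts (4.15). □

No rate of convergence is involved in this theorem. One consequence is that Theorem 2.1 becomes false if Jacobians of active selections are replaced by arbitrary elements of Clarke's Jacobian, even for $\psi=\min$. Hybrid methods that test a piecewise step against a smooth merit function are not excluded, because they switch discontinuously.

The use of topology to show that algorithms must branch is due to Smale [21]. The stationary points in Theorem 3.1 are analogous to the C-stationary points of optimization with complementarity constraints, whose topological role was established in [17].

## 5. NECESSITY OF INEQUALITY-CONSTRAINED SUBPROBLEMS

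We next allow discontinuous methods and ask what it costs to compute a mapping $\Psi:P\to P$ such that

$$\Psi(u)-u=o(\|\Phi(u)\|^{1/2}),\qquad \Phi(\Psi(u))=o(\|\Phi(u)\|) \tag{5.16}$$

as $u\in P\setminus U$ tends to $\bar u$. These estimates are much weaker than (2.7). The mapping $\Psi$ may represent one iteration or several consecutive ones.

A *procedure of type $(T,W,D,K)$*, with $T,D\ge1$, works on a finite list of real registers. Initially they hold $u$ and $K$ *free parameters*, which may be arbitrary functions of $u$. These parameters account for quantities such as norms, regularization parameters and step lengths.

The procedure has $T$ stages. In each stage it first finds the signs, in $\{-,0,+\}$, of at most $W$ polynomials of degree at most $D$ in the registers. It then replaces the registers by any finite list of rational functions of them. These functions have a common denominator, nonzero at the current values, and their numerators and denominator have degree at most $D$.

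All polynomials may have arbitrary real coefficients, and may depend on the system and on all signs found so far. The output consists of the first registers after the last stage.

For $N\ge2$, let $x=(\alpha,\beta,\xi_1,\dots,\xi_N)$ and write $\xi_0=\alpha\beta$. Consider the $m=2N+1$ quadratic inequalities

$$\xi_i+2^{-i}\alpha^2\ge\pm\xi_{i-1},\quad i=1,\dots,N,\qquad \sum_{i=1}^N\left(2^{1-i}\xi_i+4^{-i}\alpha^2\right)\le\beta^2. \tag{5.17}$$

This is a system (1.1) with $l=r=0$. It has a single branch, and $\Phi(u)=b(x)-\mu$.

**Theorem 5.1:**
*System* (5.17) *satisfies the error bound* (2.5) *on the whole space. If a procedure of type $(T,W,D,K)$ computes a mapping $\Psi$ satisfying* (5.16) *at $\bar u=0$, then*

$$N\le(K+1)(T+1)\log_2\left(22\,(W+N+1)\,D^T\right). \tag{5.18}$$

*Proof*
For $\lambda\in\mathbb R$, define $\hat\xi_0=\lambda$ and $\hat\xi_i=|\hat\xi_{i-1}|-2^{-i}$. Summing the identities $\hat\xi_{i-1}^2=(\hat\xi_i+2^{-i})^2$ gives

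$$\sum_{i=1}^N\left(2^{1-i}\hat\xi_i+4^{-i}\right)=\lambda^2-\hat\xi_N^2. \tag{5.19}$$

If $\alpha\ne0$, then $\xi_i=\alpha^2\hat\xi_i$ with $\lambda=\beta/\alpha$ solves (5.17). If $\alpha=0$, then $\xi=0$ does. So for every $(\alpha,\beta)$, (5.17) is a feasible linear system in $\xi$, with a matrix independent of $(\alpha,\beta)$. Hoffman's bound [15] gives the first assertion.

Choose any signs $\epsilon_0,\dots,\epsilon_{N-1}\in\{-1,1\}$, and define backwards

$$\hat\xi_N=0,\qquad \hat\xi_{i-1}=\epsilon_{i-1}(\hat\xi_i+2^{-i}).$$

By induction, $|\hat\xi_i|<2^{-i}$. Hence $\hat\xi_{i-1}$ has sign $\epsilon_{i-1}$, and this is the sequence associated above with $\lambda=\hat\xi_0$. We obtain $2^N$ values of $\lambda$ with $\hat\xi_N=0$, for which the vectors $(\lambda,\hat\xi_1,\dots,\hat\xi_{N-1})$ have nonzero entries and distinct sign patterns.

For each of these values, $\hat\xi$ is the only solution of (5.17) with $(\alpha,\beta)=(1,\lambda)$. Indeed, any solution satisfies $\xi_i=|\xi_{i-1}|-2^{-i}+\delta_i$ with $\delta_i\ge0$. Increasing one $\delta_i$ by $\Delta$ increases $\xi_i$ by $\Delta$ and changes each later component by at most $\Delta$. It therefore increases the sum in (5.17) by at least

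$$\Big(2^{1-i}-\sum_{j=i+1}^N2^{1-j}\Big)\Delta=2^{1-N}\Delta.$$

By (5.19), this sum already equals $\lambda^2$ when all $\delta_i$ are zero. So all of them must be zero.

Now apply $\Psi$ at the point $u$ with $x=(\alpha,\lambda\alpha,0)$ and $\mu=0$, where $\alpha>0$. We have $0<\|\Phi(u)\|=O(\alpha^2)$. By (5.16), as $\alpha\to0$ the output satisfies $\alpha^+/\alpha\to1$ and $\beta^+/\alpha\to\lambda$, and it violates (5.17) by $o(\alpha^2)$.

Thus $\xi^+/\alpha^2$ violates the linear system for $(1,\lambda)$ by $o(1)$. Hoffman's bound and uniqueness give $\xi^+/\alpha^2\to\hat\xi$. We can therefore fix $\alpha$ so small that the $2^N$ outputs have distinct sign patterns in $(\beta^+,\xi_1^+,\dots,\xi_{N-1}^+)$.

It remains to count the sign patterns that the procedure can produce. We use Warren's theorem [22] in the form given in [14]: if $s\ge k$, then $s$ polynomials of degree at most $p$ in $k$ variables realize at most $(22ps/k)^k$ sign vectors in $\{-,0,+\}^s$. Padding the list when $s<k$ gives the bound $(22ps)^k$ for all $s\ge1$.

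Regard $\lambda$ and the free parameters as $K+1$ independent variables. Once the outcomes of the tests in the first $i$ stages are fixed, the registers are quotients of polynomials of degree at most $D^i$ in these variables, with a common denominator. This follows by induction, after homogenizing the polynomials of each stage to degree $D$.

The outcomes in the next stage are then determined by the signs of $W+1$ polynomials of degree at most $D^{i+1}$, one of them being the denominator. The signs of the $N$ output coordinates are likewise determined by $N+1$ polynomials of degree at most $D^T$. Hence at most

$$\left(22\,(W+N+1)\,D^T\right)^{(K+1)(T+1)}$$

output sign patterns occur. This number is at least $2^N$, which proves (5.18). □

To apply the theorem, consider the following operations. Their sizes are bounded by a fixed polynomial in $m$, and their data are polynomials of bounded degree in previously computed numbers.

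1. Sign tests followed by the evaluation of polynomials. This covers evaluating $b$ and $b'$, sorting, estimating active sets by thresholds, and projecting onto $P$.
2. Finding the minimum-norm solution of a linear least-squares problem.
3. Solving a strongly convex quadratic program with linear equations and at most $\ell$ linear inequalities.

**Corollary 5.1:**
*Suppose that a mapping satisfying* (5.16) *at $\bar u=0$ for system* (5.17) *is computed by $T$ such operations with $K$ free parameters. Then*

$$m=O\big((K+1)\,T\,(\ell+T\log m)\big).$$

*In particular, if $T$ and $K$ are bounded independently of $m$, then $\ell=\Omega(m)$. If $\ell=0$ and $K=O(T)$, then $T=\Omega((m/\log m)^{1/3})$.*

*Proof*
By (5.18), it suffices to realize each operation as one stage with $\log(W+1)=O(\ell+\log m)$ and $\log D=O(\log m)$. Keeping the old registers raises the degree by at most 1. The first operation is a stage by definition.

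For the second, the rank of a matrix $A$ is determined by which coefficients of the characteristic polynomial of $AA^\top$ vanish. Given the rank, the pseudoinverse is a matrix of polynomials divided by one of these coefficients, with degrees at most twice the rank [7].

For the third, the solution also minimizes the objective on the affine set defined by its active constraints. Form the optimality system for each of the $2^\ell$ possible active sets, and solve it as in the second operation. The solution is the best feasible candidate. All tests of rank and feasibility, and all pairwise comparisons of objective values, involve $4^\ell m^{O(1)}$ polynomials of degree $m^{O(1)}$. □

The LM step (1.4) satisfies (5.16) with $T=K=1$ and $\ell=m$, so the bound $\ell=\Omega(m)$ is sharp in order.

The corollary concerns estimates that hold uniformly near $\bar u$. It does not exclude a cheaper method whose individual sequences eventually converge superlinearly. Nor does it address methods that solve as many linear systems per step as there are variables, as in [5]. Each nonrational scalar used by a method must be counted as a free parameter.

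The counting argument follows the approach of Mulmuley [19] and of Goldberg and Jerrum [14]. The folding inequalities come from polyhedral approximations of the circle and the parabola [2, 4, 24]. The additional observation here is that quadratic scaling places such a problem in every neighborhood of one solution while preserving the error bound.

## 6. NECESSITY OF THE PIECEWISE ERROR BOUND

For the piecewise LM method itself, the estimates of [16] have a converse.

**Theorem 6.1:**
*Let $\psi=\min$ and $\bar x\in X$. The piecewise error bound* (2.5) *holds if and only if, for every choice of active selections, the solution of* (1.4) *satisfies $v=O(\|\Phi(u)\|)$ and $\Phi(u+v)=o(\|\Phi(u)\|)$ as $u\in P\setminus U$ tends to $\bar u$.*

*Proof*
The estimates follow from (2.5) by Theorem 2.1. Conversely, assume them, and fix $J$ with $\bar x\in X_J$. For $x$ near $\bar x$ with $\rho=\varphi_J(x)>0$, define $u\in P$ by

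$$y_J=0,\quad z_{J'}=0,\quad y_{J'}=\max\{0,c_{J'}(x)\},\quad z_J=\max\{0,d_J(x)\},\quad \mu=\max\{0,b(x)\}.$$

Then $\|\Phi(u)\|=\rho$, and $u\to\bar u$ as $x\to\bar x$. The selection using $y_J$ and $z_{J'}$ is active at $u$. Let $u^+$ be the corresponding next iterate.

If $i\in J$ and $y_i^+>0$, optimality in (1.4) with respect to $y_i^+$ gives

$$(1+\sigma(u))y_i^+=c_i(x)+c_i'(x)(x^+-x)-y_i^+=c_i(x^+)-y_i^++O(\rho^2)=o(\rho).$$

Thus $y_J^+=o(\rho)$, and likewise $z_{J'}^+=o(\rho)$. Together with $\Phi(u^+)=o(\rho)$ and $u^+\in P$, this yields $\varphi_J(x^+)=o(\rho)$.

Hence, for some $C$ and all $x$ in a neighborhood of $\bar x$, there is a point $x^+$ with $\|x^+-x\|\le C\varphi_J(x)$ and $\varphi_J(x^+)\le\varphi_J(x)/2$. If $x$ is close enough to $\bar x$, this construction can be repeated without leaving the neighborhood. The resulting sequence converges to a point of $X_J$ within $2C\varphi_J(x)$ of $x$. □

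For other methods, the obstruction is computational. Consider the task of finding, for a given $x^0$, a point $x$ with

$$\|x-x^0\|\le\frac18\,\varphi(x^0)^{1/2},\qquad \varphi(x)\le\frac12\,\varphi(x^0). \tag{6.20}$$

Under (2.6), such a point exists for every $x^0$ close enough to $\bar x$.

**Theorem 6.2:**
*From a Boolean formula in conjunctive normal form, with $r$ variables and three literals per clause, one can construct in polynomial time a system* (1.1) *with quadratic integer data and with $0\in X$, having the following properties.*

*(a) If the formula is satisfiable, then $\operatorname{dist}(x,X)\le6\sqrt{2r+1}\,\varphi(x)$ for all $x$.*

*(b) For every $\tau>0$ and $x^0=(\tau,0,\dots,0)$, any $x$ satisfying* (6.20) *yields a satisfying assignment by $r$ comparisons.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves* (6.20) *for all quadratic systems with the error bound in (a). This remains true for starting points within $2^{-p}$ of a known solution, where $p$ is any fixed polynomial in the size of the system.*

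*Proof*
Let $x=(t,s,\xi,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^r\times\mathbb R^r$. Associate $\xi_i$ with the $i$th Boolean variable and $\zeta_i$ with its negation. Let $L_j(x)$ be the sum of the three coordinates associated with clause $j$. Define

$$a(x)=\big(s-t^2,\ (8(\xi_i+\zeta_i-s))_{i=1}^r\big),\quad b_j(x)=8(L_j(x)-s),\quad c(x)=8\xi,\quad d(x)=8\zeta.$$

For every $t$, a satisfying assignment gives a solution. In it, $s$ and the coordinates of true literals equal $t^2$, and those of false literals equal 0.

Given any $x$, put $\rho=\varphi(x)/8$, and declare variable $i$ true when $\xi_i>\zeta_i$. The coordinate of a false literal is $\min\{\xi_i,\zeta_i\}$, so it is within $\rho$ of 0. The coordinate of a true literal is then within $2\rho$ of $s$. An unsatisfied clause would give $s-\rho\le L_j(x)\le3\rho$. Therefore

$$s>4\rho\quad\Longrightarrow\quad\text{this assignment satisfies the formula.} \tag{6.21}$$

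To prove (a), suppose first that $s>4\rho$. Take the solution with the same $t$ given by this assignment. Each of its other coordinates differs from that of $x$ by at most $2\rho+\varphi(x)$.

Suppose next that $s\le4\rho$. Then $t^2\le4\rho+\varphi(x)$, and all $\xi_i,\zeta_i$ lie in $[-\rho,6\rho]$. Take the solution with the same $t$ given by any satisfying assignment. In both cases at most $2r+1$ coordinates change, each by at most $6\varphi(x)$. This proves (a).

For (b), note that $\varphi(x^0)=\tau^2$. From (6.20) we get $t^2\ge(7\tau/8)^2>3\tau^2/4$, and hence

$$s>\frac{\tau^2}{4}\ge4\rho.$$

So (6.21) applies.

Finally, suppose that an algorithm as in the last assertion exists. Run it for its polynomial time bound with $\tau=2^{-p}$, enlarging $p$ if necessary so that (6.20) is solvable under (a). Then check the assignment obtained. This decides satisfiability in polynomial time. □

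Under the piecewise error bound the same task is tractable, by the standard LM estimate [23]. Let $J=\{i\mid c_i(x^0)\le d_i(x^0)\}$ and $\rho=\varphi(x^0)>0$. Then $\varphi\le\varphi_J$ everywhere, and $\varphi_J(x^0)\le\sqrt2\rho$. Near $\bar x$, condition (2.5) therefore gives $\operatorname{dist}(x^0,X_J)\le\kappa\rho$ for some $\kappa$.

Linearize the data in $\varphi_J^2$ at $x^0$, add $\rho^2\|v\|^2$, and minimize. This is a convex quadratic program. Let $L$ be a Lipschitz constant for the derivative of $(a,b,c,d)$, and put $\kappa'=\kappa+L\kappa^2/2$. Comparison with a nearest point of $X_J$ gives

$$\|v\|\le\kappa'\rho,\qquad \varphi(x^0+v)\le\left(\kappa'+\frac{L\kappa'^2}{2}\right)\rho^2.$$

Thus (6.20) holds once $\rho$ is below the reciprocal of a polynomial in $\kappa$ and $L$.

NP-hardness of solving complementarity problems globally is classical [6]. Theorem 6.2 shows that, for short steps, this hardness persists exponentially close to a known solution with a well-conditioned plain error bound. The restriction on the step cannot be dropped there, since a long step could go directly to that solution.
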